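# Rescheduling All Units but One Can Take Exponentially Many Iterations on a Fixed Fleet

Claude

*Autonomous unpublished manuscript*

Abstract–**The unit decommitment method of Tseng, Oren, Svoboda and Johnson stops within $I$ iterations for $I$ units, whatever the horizon $T$. We show that no bound in terms of $I$ survives if units may also be switched back on. For every $I\ge2$ we construct a fixed fleet, demand and reserve data of $O(T)$ bits per hour, and an initial commitment from which descent needs $2^{\Omega(T)}$ iterations. This holds under every selection rule, even if each iteration may reschedule all units but one. With one more unit, and each iteration solved exactly, the bound holds from the all-on commitment for the same number of rescheduled units. Predicting the output of exact one-unit rescheduling is PSPACE-hard for a fixed pair of units. Finally, the priority list variant of the original method can need $\Theta(IT)$ iterations, contrary to the bound of $I$ stated for it.**

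Keywords: Unit commitment, Unit decommitment, Local search, Lower bounds.

## I Introduction

Unit commitment asks for the cheapest on/off schedules that meet the demand and reserve requirement of every hour. A natural way to improve a feasible commitment is to freeze most units and recompute the schedules of the others by dynamic programming. Successive approximation [3] and the decommitment methods [7, 10, 11] work in this way.

In [11] one unit is treated per iteration, and it may only be switched off. The main theorem bounds the number of iterations by the number of units. The same paper discusses treating two units at a time, and describes the method of [7], which starts with all units on and does not forbid switching back on. It also states, without proof, that its bound holds when dispatch costs are estimated from a priority list.

The closest lower bounds we know come from the theory of local search. Kaznatcheev and Volgering [6] construct Boolean problems of pathwidth three on which every ascent from a given point is exponentially long. Heimann, Hoang and Hougardy [5] achieve this on a path with five values per variable. In both, a step changes one variable, and neighbouring variables share terms of the objective. In our setting a step may change all but a $1/I$ fraction of the variables, and with two units the objective has no shared terms at all. Restricted network congestion games are PLS-complete for a constant number of players [1, 4], but there the network is part of the input. Our fleets are fixed, and their optimal commitments can be found in polynomial time.

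In this paper we prove that rescheduling up to $I-1$ of $I$ fixed units can take $2^{\Omega(T)}$ iterations under every rule. Neither parameter can be improved: rescheduling all $I$ units optimally takes one iteration, and there are only $2^{IT}$ commitments. For exact one-unit rescheduling from the all-on commitment, two units need at most two iterations, while three can need exponentially many. We also show that the output is PSPACE-hard to predict, and we determine the worst case of the priority list variant up to a constant factor.

Like [5, 6], we use a chain in which each level runs twice as fast as the preceding one. Our counter is a signed-digit representation [2]. The main new ingredients are an encoding of such chains by coprime minimum up times, and a counter that remains slow under very large moves although its objective is separable.

Section II formulates the problem. Section III gives the encoding, and Section IV the lower bounds. Section V treats the priority list variant. Sections VI and VII contain a discussion and conclusions.

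## II Problem formulation

We use the model of [11], with the following notation.

$u_{it}$ : 1 if unit $i$ is on in hour $t=1,\dots,T$, and 0 otherwise

$p_i^{\min},p_i^{\max}$ : output limits of unit $i$

$C_i(p)=a_{i0}+a_{i1}p+a_{i2}p^2$ : its hourly fuel cost when on, with nonnegative coefficients

$t_i^{\rm on},t_i^{\rm off}$ : its minimum up and down times

$D_t,R_t$ : demand and spinning capacity requirement in hour $t$

A *fleet* consists of the unit data, including startup costs and initial states. Startup costs are zero in all our constructions. A *profile* is a sequence $(D_t,R_t)_{t\le T}$. A *schedule* is the on/off sequence of one unit, and a *commitment* gives a schedule to every unit.

A commitment is feasible if it respects the minimum up and down times and, in every hour, the on-line units can produce exactly $D_t$ and have total capacity at least $R_t$. Its cost is the sum of the startup costs and the optimal dispatch costs of all hours.

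### II.1 Rescheduling runs

A feasible commitment is *stable* if no feasible change of a single schedule lowers its cost. A *run* is a sequence of feasible commitments of strictly decreasing cost that ends at a stable one.

A run has *width* $\kappa$ if each step changes at most $\kappa$ schedules. It is *exact* if each step selects at most $\kappa$ units and gives them jointly optimal schedules, the other schedules being fixed. The outputs of all units are redispatched at every step.

If the algorithm of [11] uses exact dispatch costs and is allowed to switch units on as well as off, it produces an exact run of width 1.

### II.2 Chain problems

Fix integers $n\ge2$ and $d$. A *chain problem* has variables $v_1,\dots,v_m$, where $m\ge n$, $v_k\in V_k$ and $|V_k|\le d$. For $i=1,\dots,n$, *class* $i$ consists of the indices $k\equiv i \pmod n$. There are two kinds of constraints:

(C1) an arbitrary constraint on each pair $(v_k,v_{k+1})$;

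(C2) for given disjoint sets $H_k,L_k\subseteq V_k$, it is forbidden that both $v_k\in H_k$ and $v_{k+n}\in L_{k+n}$.

The objective, to be maximized, is $g(v)=\sum_k g_k(v_k)$. The $g_k$ take integer values in $[0,\mu)$ for some integer $\mu$.

## III Encoding a chain problem in a fixed fleet

In this section unit $i$ is made to store the variables of class $i$. Constants in $O(\cdot)$ may depend on $n$ and $d$. Let

$$h=3d,\quad G=5nd+n\cdot n!+1,\quad N=(2n+2)G\,n!,\quad Q_i=N+i\cdot n!+1,\quad P=\prod_{i=1}^nQ_i .$$

Then $nh+Q_i-N\le G$. The $Q_i$ are pairwise coprime, because a prime dividing $Q_i-Q_j\neq0$ is at most $n$, whereas $Q_i\equiv1 \pmod{n!}$.

Unit $i=1,\dots,n$ has

$$p_i^{\min}=0,\quad p_i^{\max}=n+i,\quad C_i(p)=i+p^2,\quad t_i^{\rm on}=2Q_i-1,\quad t_i^{\rm off}=1. \tag{1}$$

Initially it has been on for $t_i^{\rm on}$ hours. Let $K$ be the total capacity.

Every odd hour has $D_t=R_t=K$, so all units are on in it. We call hour $2s$ *slot* $s$. A slot in which a unit is off is a *stop* of that unit. The minimum up time says exactly that the stops of unit $i$ are at least $Q_i$ slots apart.

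### III.1 Layout of the horizon

Let $\pi_k$ map $V_k$ injectively to the integers, sending $L_k$ into $[0,d)$, $H_k$ into $[4nd,4nd+d)$, and the other values into $[2nd,2nd+d)$. Then $0\le\pi_k<G$, and

$$\pi_k(v)-\pi_{k+n}(v')>nh\iff v\in H_k\text{ and }v'\in L_{k+n}. \tag{2}$$

For $b=n,\dots,m+1$, put $s_b=b(P+h)$ and define the *zone* $Z_b=[s_b-N-G,\,s_b+N+G)$. The horizon is $T=2(s_{m+1}+N+G)=O(m)$. For $b\le m$, *gap* $b$ consists of the slots between $Z_b$ and $Z_{b+1}$.

For $n\le b\le m$ and $b-n<k\le b$, give variable $k$ the *segment*

$$[bP+kh,\ (b+1)P+kh).$$

Cut it into *cells* of $Q_i$ slots, where $i$ is the class of $k$. The first and last cells of a segment are *outer*, and the others are *inner*. The cells of variable $k$ are consecutive, and those of variable $k+n$ begin $nh$ slots after they end.

A cell of class $i$ starting at slot $c$ has the *window* $c+2iG+[0,G)$. The *slot of the value* $v$ in this cell is $c+2iG+\pi_k(v)$.

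**Lemma 1** The layout has the following properties.

(i) Outer cells lie in zones, and their windows are pairwise disjoint.

(ii) Windows of inner cells lie in gaps. Gap $b$ lies in each of the $n$ segments with index $b$.

(iii) For each tuple of values $(v_{b-n+1},\dots,v_b)$, exactly one slot of gap $b$ is a slot of all $n$ values. This slot determines the tuple.

**Proof.** A segment with index $b$ starts in $[s_b-nh,s_b]$ and ends in $[s_{b+1}-nh,s_{b+1}]$. Its first cell therefore lies in $Z_b$ and its last cell in $Z_{b+1}$.

Put $J_i=[(2i-1)G,(2i+1)G)\subseteq[G,N-G)$. In $Z_b$, class $i$ has at most one first cell, whose window lies in $s_b+J_i$. It also has at most one last cell, whose window lies in $s_b-N+J_i$. These $2n$ intervals are disjoint, which proves (i).

An inner cell starts in $[s_b+N-G,\,s_{b+1}-2N]$, so its window lies in gap $b$. Every segment with index $b$ contains $[s_b,s_b+P-G)$, which contains gap $b$. This proves (ii).

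Within a segment, the slots of a value form one residue class modulo $Q_i$, and different values give different classes. By the Chinese remainder theorem, exactly one $s\in[s_b,s_b+P)$ lies in the $n$ residue classes of a given tuple. This interval is a segment of variable $b$, so $s$ lies in one of its windows, and $s<s_b+P-G$. Hence $s$ lies in all $n$ segments, and in a window of each. By (i), one of these windows is inner, so $s$ lies in gap $b$. ■

### III.2 Demand and reserve

Let $\lambda=1/(8G)$ and $\varepsilon=\lambda/(8(Tn\mu)^2)$. There are three kinds of slots.

- The slots in gaps are *shared*. They have $D_t=0$. Set $R_t=1$ at the slot of each tuple that contains a consecutive pair violating (C1), and $R_t=0$ otherwise.
- The slot of a value $v$ in an outer cell of variable $k$, of class $i$, is *private* to unit $i$. It has $R_t=K-(n+i)$ and $D_t=\sqrt{n(n-1)(i-w)}$, where

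$$w=\begin{cases}\frac12+\lambda\pi_k(v)+\varepsilon g_k(v)&\text{in the very first cell of variable }k,\\ \frac12-\lambda\pi_k(v)&\text{in its very last cell},\\ \frac12&\text{in its other outer cells.}\end{cases} \tag{3}$$

- All remaining slots have $D_t=R_t=K$.

Note that $w\in[\frac14,\frac34]$. In a slot private to unit $i$, the reserve allows at most one stop, and only by a unit $j\le i$. The on-line units share the demand equally, since $D_t/(n-1)\le n$. Such a stop therefore saves

$$j-\frac{D_t^2}{n(n-1)}=j-i+w .$$

This equals $w$ for $j=i$ and is at most $-\frac14$ for $j<i$. In a shared slot, a stop of unit $j$ saves $j$. Thus the cost of a feasible commitment is the all-on cost minus the sum of the savings of its schedules.

Given values for the variables of class $i$, the corresponding *regular* schedule of unit $i$ stops at the slot of $v_k$ in every cell of every such variable $k$, and nowhere else. An assignment $v$ thus defines a regular commitment $u(v)$.

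**Lemma 2** If the terms $\varepsilon g_k$ are omitted, all regular schedules of unit $i$ have the same saving $Y_i$. Any other schedule of unit $i$ occurring in a feasible commitment saves at most $Y_i-\lambda$.

**Proof.** A regular schedule saves $i$ per inner cell and $\frac12$ per outer cell, since the terms in $\lambda$ cancel.

Deleting a stop in another unit's private slot raises the saving by at least $\frac14$. It therefore suffices to consider schedules without such stops. By Lemma 1, every stop is then a shared slot in an inner cell of class $i$, or a private slot in an outer cell of class $i$. Each cell holds at most one stop.

Consider one variable. If one of its cells has no stop, at least $\frac12$ is lost, and the terms in $\lambda$ recover at most $\lambda G=\frac18$. If every cell has a stop, the offsets of these stops within their cells are nondecreasing, by the minimum up time. The terms in $\lambda$ sum to $\lambda$ times the first offset minus the last. This is at most $-\lambda$ unless all offsets are equal, which is the regular case. ■

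Finally, round the square roots to $O(\log(T/\varepsilon))$ bits, so that no commitment changes its cost by more than $\varepsilon/8$.

**Lemma 3** The profile is computable in polynomial time and has the following properties.

(i) The commitment $u(v)$ is feasible if and only if $v$ satisfies (C1) and (C2).

(ii) If it is feasible, its cost is within $\varepsilon/4$ of $c_0-\varepsilon g(v)$, where $c_0$ does not depend on $v$.

(iii) Every feasible commitment that is not regular costs more than every feasible regular one.

**Proof.** The last stop for variable $k$ and the first stop for variable $k+n$ are $Q_i+nh+\pi_{k+n}(v_{k+n})-\pi_k(v_k)$ slots apart. By (2), the minimum up times are equivalent to (C2).

By Lemma 1, only the owner can stop in a private slot of a regular commitment. Also, all units stop at the slot of a tuple exactly when $v$ contains that tuple. So the reserve constraints are equivalent to (C1), and the demands can then be met. This proves (i).

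Statements (ii) and (iii) follow from Lemma 2 and $m\mu\varepsilon+\varepsilon<\lambda$. ■

## IV Exponentially long runs

We now define a chain problem that acts as a counter. Let $n\le\ell\le m$, and put

$$\rho_k=2^{\min(k,\ell)-1},\quad r_k=\rho_{k+1}/\rho_k,\quad \sigma_k=\rho_{k+n}/\rho_k,\quad B=2^{n+1},\quad q=B^2 .$$

A *state* is an integer vector $y=(y_1,\dots,y_m)$ satisfying

$$y_1\in\{1,2\},\qquad -1\le y_{k+1}-r_ky_k\le r_k\quad(k<m), \tag{4}$$

$$\lfloor y_{k+n}/q\rfloor\ge\lfloor\sigma_ky_k/q\rfloor\quad(k\le m-n). \tag{5}$$

The variables of the chain problem are the *angles* $v_k=y_k\bmod q$. The objective is $g(v)=\sum_kv_kq^{m-k}$, which orders angle vectors lexicographically. The initial state is $y=\rho$, and $v^0$ denotes its angle vector.

Condition (4), read modulo $q$, is of type (C1). Angles satisfying it determine a unique $y$ satisfying (4).

Given (4), condition (5) is of type (C2). Take

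$$H_k=\{a:\ \sigma_ka\bmod q<B\},\qquad L_k=\{a:\ a\ge q-B\},$$

with $H_k$ empty for $k>m-n$. These sets are disjoint, since $a\in L_k$ gives $\sigma_ka\bmod q\ge q/2$. By (4), $|y_{k+n}-\sigma_ky_k|<B$. Let $M=q\lfloor\sigma_ky_k/q\rfloor$. If (5) fails, then $y_{k+n}<M\le\sigma_ky_k$, so $v_k\in H_k$ and $v_{k+n}\in L_{k+n}$. Conversely, $v_k\in H_k$ gives $M-B<y_{k+n}<M+2B$, and $v_{k+n}\in L_{k+n}$ then forces $y_{k+n}<M$.

**Lemma 4** If the angles of two states $y,y'$ agree on a class, then $y$ and $y'$ agree on that class, and $|y_k-y'_k|\le3(2^{n-1}-1)$ for all $k$.

**Proof.** Put $\delta_k=|y_k-y_k'|$ and $\delta_0=0$. By (4), $\delta_{k+1}\le2\delta_k+3$. Hence $\delta_k=0$ implies $\delta_{k+j}\le3(2^j-1)<q$ for $j\le n$. At the next index of the class, $\delta$ is a multiple of $q$ and so vanishes. Both claims follow by induction. ■

**Lemma 5** Let $y$ be a state with $\tau=\min_k(y_k+1)/\rho_k<3$. Then adding 1 to some coordinates of a single class gives a state with larger objective.

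**Proof.** Choose a class containing an index that attains $\tau$. Let $A$ be the set of all such indices in this class, and add 1 to $y_k$ for $k\in A$. No two indices in $A$ are adjacent. If $1\in A$, then $y_1+1=\tau<3$, so the first coordinate remains in $\{1,2\}$.

For $k\in A$, the minimality of $\tau$ gives

$$y_{k+1}+1\ge r_k(y_k+1),\qquad y_k+1\le r_{k-1}(y_{k-1}+1).$$

These inequalities show that (4) is preserved. Likewise $y_{k+n}+1\ge\sigma_k(y_k+1)$, with equality only if $k+n\in A$. So the new coordinate $k+n$ is at least $\sigma_k(y_k+1)$, and (5) is preserved.

Let $k=\min A$. The objective increases provided that $y_k+1$ is not a multiple of $q$. For $k\le n$, (4) gives $1\le y_k\le2^{k+1}-2$, so it is not.

Suppose that $k>n$ and $y_k+1=M$ is a multiple of $q$. By (5), $\sigma_{k-n}y_{k-n}<M$. Since $\sigma_{k-n}$ divides $M$, we get $\sigma_{k-n}(y_{k-n}+1)\le M$. Hence $k-n$ also attains $\tau$, contradicting the choice of $k$. ■

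**Theorem 6** For every $I\ge2$ there is a fleet of $I$ units with the following property. For every $m\ge I$ there are a profile with $T=O(m)$ hours and $O(m)$ bits per hour, and a feasible commitment, from which every run of width $I-1$ has at least $2^{m-I-1}$ steps.

**Proof.** Take $n=I$, $d=q$ and $\ell=m$. Encode the counter as in Section III and start from $u(v^0)$. By Lemma 3, every commitment of the run is regular and represents a state.

The last commitment is stable, so Lemmas 3 and 5 give $\tau\ge3$ there. Hence $y_m$ has risen from $\rho_m$ to at least $3\rho_m-1$, an increase of $2^m-1$. Each step leaves some class unchanged. By Lemma 4, it raises $y_m$ by less than $3\cdot2^{n-1}$. The number of steps is therefore at least $(2^m-1)/(3\cdot2^{n-1})\ge2^{m-n-1}$. ■

The counter can be pictured as a train of gears with a little play, each turning twice as fast as its predecessor. Holding one class of gears nearly holds them all. A gear loses objective value when its angle returns to zero, and (5) makes a slower gear of the same class pay for this loss.

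**Remark** By Lemma 3 (iii), no decommitment improves $u(v^0)$. The algorithm of [11] stops at once on this commitment.

### IV.1 Starting with all units on

**Proposition 7** For any two units, every exact run of width 1 from a feasible all-on commitment has at most two steps.

**Proof.** If $D_t>0$, at most three on/off patterns are feasible in hour $t$, and any function on these three patterns is affine. If $D_t=0$, both minimum outputs are zero and the fuel cost is $a_{10}u_{1t}+a_{20}u_{2t}$. Hence the cost of a feasible commitment has the form $f_1(u_1)+f_2(u_2)$. The same case distinction shows that replacing either schedule by the all-on schedule preserves feasibility.

The unit that moves first therefore minimizes its own term over all schedules occurring in feasible commitments. It never moves again, so the other unit moves at most once. ■

**Theorem 8** For every $\kappa\ge1$ there is a fleet of $\kappa+2$ units with the following property. For every $m>\kappa$ there is a profile with $T=O(m)$ hours and $O(m)$ bits per hour on which every exact run of width $\kappa$ from the all-on commitment has at least $2^{m-\kappa-2}$ steps.

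**Proof.** Take the construction of Theorem 6 with $n=\kappa+1$. Add a unit 0 with output range $[0,K+1]$, cost $4np$, and minimum up and down times 1. Increase every $R_t$ by $K+1$. Unit 0 must then always be on, and the reserve restrictions on the other units are unchanged. It produces nothing in private slots, where the marginal cost is at most $2n$.

Make two further changes before rounding. First, add $\mu$ to $g_k(v_k^0)$ in (3), for every $k$. Second, at the slot of a tuple in gap $b$, set $D_t=\varepsilon\mu\nu/(4n)$. Here $\nu$ counts the indices $k$ with $\max(k,n)=b$ whose value in the tuple is $v^0_k$.

This demand costs $\varepsilon\mu\nu$ if units $1,\dots,n$ all stop, and at most $(\varepsilon\mu)^2$ otherwise. Costs of the second kind total at most $\varepsilon/8$. In a regular commitment, costs of the first kind exactly cancel the added savings. Since $2m\mu\varepsilon+2\varepsilon<\lambda$, Lemma 3 remains true with the original $g$.

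Call one of the units $1,\dots,n$ *fresh* until it is first selected. While some unit is fresh, it meets the reserve in every shared slot, and no cost of the first kind arises. The saving of each other unit is then uniquely maximized, with margin at least $\varepsilon$, by its schedule in $u(v^0)$. These schedules are jointly feasible. By induction, as long as a fresh unit remains, all previously selected units among $1,\dots,n$ follow $u(v^0)$.

Such a commitment is not stable. Giving a fresh unit its schedule in $u(v^0)$ is feasible and saves at least $\lambda-m\mu\varepsilon-\varepsilon>0$.

Consider the step that selects the last fresh units. The commitment $u(v^0)$ is a candidate in this step, so the result is regular. Since $\kappa<n$, the result agrees with $v^0$ on some class. Counting from this step, with $v^0$ as its predecessor, the proof of Theorem 6 applies. ■

### IV.2 Predicting the output

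The question of predicting the local optimum that a search reaches goes back to [9]. We attach a cellular automaton to the counter, using the familiar idea of local clocks for asynchronous simulation [8].

**Theorem 9** There is a fleet of two units for which the following task is PSPACE-hard: given a profile and a feasible commitment, output the last commitment of any exact run of width 1 starting there. For a fixed fleet of three units, the same holds with the all-on start.

**Proof.** Fix a deterministic Turing machine that decides a PSPACE-complete language within the $z$ tape cells holding its input. We may assume that it halts within $2^{O(z)}$ steps and keeps its answer in the first cell. Including the head in the tape symbols, a step replaces each symbol by a fixed function $\varphi$ of that symbol and its two neighbours. The symbol $\#$ stands outside the tape.

Enlarge the alphabet by pairs and a symbol $*$. For tape symbols or $\#$, define

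$$f(\alpha,\beta)=\langle\alpha,\beta\rangle,\qquad f(\langle\alpha,\beta\rangle,\langle\beta,\gamma\rangle)=\varphi(\alpha,\beta,\gamma),\qquad f(*,\alpha)=\alpha,$$

and extend $f$ arbitrarily.

*The chain problem.* Take the counter with $n=2$ and $m=\ell+2z+1$. Here $\ell=O(z)$ is even, at least 4, and such that $(\rho_\ell-1)/2$ exceeds the halting time.

For $k>\ell$, the *height* $\theta_k$ is the integer with

$$\theta_k\equiv k\pmod 2,\qquad 2\theta_k-2\le y_k\le2\theta_k+1 .$$

By (4), neighbouring heights differ by exactly 1, and the two angles determine which is larger.

Each variable $k>\ell$ also carries a *record* $(\alpha_k,\beta_k)$, with output $o_k=f(\alpha_k,\beta_k)$. Put $o_\ell=o_{m+1}=\#$ and require $\alpha_{\ell+1}=\beta_m=\#$. For $\ell<k<m$, add to (C1) the conditions

$$\alpha_{k+1}=o_k\ \text{ if }\theta_{k+1}>\theta_k,\qquad \beta_k=o_{k+1}\ \text{ if }\theta_k>\theta_{k+1}. \tag{6}$$

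The objective and (C2) still depend only on the angles. The domains have constant size, so the fleet is fixed.

Initially $y=\rho$. The even variables $k>\ell$ have height $\rho_\ell/2$ and hold the records $(*,\alpha)$ of the initial tape. The odd ones are one higher and hold $(o_{k-1},o_{k+1})$.

Lemma 5 remains valid. A variable whose height rises takes the record $(o_{k-1},o_{k+1})$, and the others keep their records.

*Heights never decrease.* Call a state *tight* if (5) holds with equality for all $k$. The initial state is tight. Suppose an exact step leads from a tight state $y$ to $y'$. By Lemma 3, $y'$ has the lexicographically largest angles that are feasible with the other class fixed. We claim that $y'\ge y$ and that $y'$ is tight.

The coordinatewise maximum of $y$ and $y'$, with the corresponding records, is feasible. Indeed, each constraint (C1) involves only one moving variable, and (5) is preserved under maxima.

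Suppose $k$ is the first index with $y'_k<y_k$. Then $\lfloor y'_k/q\rfloor\ge\lfloor y_k/q\rfloor$. For $k\le2$ both sides vanish. For $k>2$ it follows from (5), from $y'_{k-2}\ge y_{k-2}$, and from the tightness of $y$. So $y_k$ has a larger angle than $y'_k$, and the maximum is better than $y'$. This contradiction proves $y'\ge y$.

Next suppose that $\lfloor y'_k/q\rfloor>\lfloor\sigma_{k-2}y'_{k-2}/q\rfloor$ for some $k$. The right side is at least $\lfloor y_k/q\rfloor$. With $M=q\lfloor y'_k/q\rfloor$, Lemma 4 gives

$$y_k\le M-1<y'_k\le y_k+3 .$$

Replacing $y'_k$ by $M-1$ preserves (4) and (5). The resulting height is that of $y_k$ or of $y'_k$, so one of their two records satisfies (6). The angle rises from at most 2 to $q-1$, again a contradiction. The claim follows, and by induction no height decreases during the run.

*The simulation.* For even $k$ with $\ell<k<m$, let $X(k,\rho_\ell/2)$ be the initial output. At greater heights put

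$$X(k,\theta)=f\big(X(k-1,\theta-1),\,X(k+1,\theta-1)\big),$$

with $X=\#$ at $k=\ell$ and $k=m+1$. At height $\rho_\ell/2+2j$, the even positions hold the tape after $j$ machine steps.

We have $o_k=X(k,\theta_k)$ throughout the run. To see this, consider a moving variable after a step. If a neighbour is higher, its height has not changed, and (6) shows that its output has not changed either. Otherwise (6) forces its record to be $(o_{k-1},o_{k+1})$, which gives the correct output.

At the end of the run, Lemma 5 gives $y_{\ell+2}\ge3\rho_\ell-1$, so $\theta_{\ell+2}\ge3\rho_\ell/2-1$. Thus $o_{\ell+2}$ is the first tape cell after at least $(\rho_\ell-1)/2$ steps. It contains the answer and can be read from the final commitment.

For the all-on start, modify the instance as in Theorem 8, with $v^0$ now including the initial records. The second step is then an exact optimization of one class from $v^0$, and the same argument applies. ■

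## V The priority list variant

We return to pure decommitment. The guaranteed descent method of [11, Section IV.1] estimates the cost of removing a unit in an hour as follows. Its output is handed to the other on-line units in increasing order of $a_{i2}$, each being filled to capacity in turn. The estimated saving is the unit's fuel cost minus the added cost of the others.

An iteration selects a unit whose best decommitment has positive estimated saving, carries out that decommitment, and redispatches. Theorem 5 of [11] states without proof that at most $I$ iterations occur. This part of that theorem is false.

**Theorem 10** The guaranteed descent method takes at most $IT$ iterations. For every odd $I\ge3$ there is a fleet such that, for every even $T\ge10$, some profile and feasible initial commitment force at least $(I-1)(T-8)/8$ iterations under every selection rule.

**Proof.** Each iteration removes at least one on-line hour of one unit, which gives the upper bound.

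Write $I=2n+1$ and $T=2m+2$, and let $\eta>0$ be small in terms of $n$. A base unit has range $[0,2/\eta]$ and cost $\eta p^2$. Setting $R_t=2/\eta$ keeps it on without restricting the other units.

There are two groups of $n$ small units, all initially off. Number $j$ in each group has range $[2n,2n+1]$, cost $2j/3+p$, minimum up time 3 and minimum down time 1. Let $D_t=4n^2$ in odd hours and $D_t=5/(4\eta)$ in even hours.

For $c=1,\dots,m$, *column* $c$ consists of the hours $2c-1,2c,2c+1$. Commit the first group in the odd columns and the second group in the even columns. By the minimum up time, a unit either stays in a column or leaves it entirely. Let $z_c$ be the number of units remaining in column $c$, with $z_0=z_{m+1}=0$.

In an odd hour the small units run at their minimum. They precede the base unit in the priority list. If $z$ other small units are on, each absorbs one unit of output at cost 1. The estimated saving for number $j$ is thus $2j/3+2n-z+O(\eta)$.

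In an even hour the small units run at capacity, and the base unit has marginal cost $5/2+O(\eta)$. The estimated saving is $2j/3-\frac32(2n+1)+O(\eta)$. Adding the three hours, removing number $j$ from column $c$ has estimated saving

$$2(j-z_c)+n+\tfrac12-z_{c-1}-z_{c+1}+O(\eta). \tag{7}$$

Choose $\eta$ so that the error is less than $\frac12$.

Suppose the nonempty columns form an interval of at least four columns, the interior ones are full, and each end column $c$ holds the numbers $1,\dots,z_c$. This is true initially. An interior column has one full neighbour and another nonempty one, so (7) is negative there. In an end column, (7) is positive exactly for $j=z_c$.

Hence the method continues, makes one or two removals, and preserves this structure until at most three columns remain. This takes at least $n(m-3)/2=(I-1)(T-8)/8$ iterations. ■

The argument of [11] needs the cost of removing a unit never to fall when other units are removed. The priority list estimate does not have this property.

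## VI Discussion

The instances of Section IV are easy to solve by other means. The fleet is fixed and has no startup costs, so dynamic programming over the joint states of all units finds an optimum in $O(T)$ arithmetic operations. The exponential cost comes entirely from freezing part of the fleet.

These instances are far from operating data. The minimum up times are constant but large, about 15,000 hours for $I=2$ in Theorem 6. Many hours have zero or nearly zero demand, and the demands carry $O(T)$ bits. Very small relative improvements are unavoidable, since polynomially bounded integer costs allow only polynomially many steps. The results therefore do not conflict with the fast convergence observed in [10, 11].

Our runs compare true dispatch costs, so the price-based subproblem of [7] is not covered. We also do not know whether minimum up times of a few hours suffice for Theorem 6, or whether $\kappa+1$ units suffice in Theorem 8 when $\kappa\ge2$.

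## VII Conclusions

The iteration bound of [11] depends both on forbidding recommitment and on how dispatch costs are evaluated. With recommitment, the worst case on a suitable fixed fleet is $2^{\Theta(T)}$. This is so already for two units, and even when all units but one are rescheduled together. From the all-on commitment, three is the smallest fleet size at which exact one-unit rescheduling can take exponentially long. Without recommitment but with priority list estimates, the worst case is $\Theta(IT)$.
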